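\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptionS}{Assumption}
\renewcommand{\theassumptionS}{S\arabic{assumptionS}}
\newtheorem{assumptionR}{Assumption}
\renewcommand{\theassumptionR}{R\arabic{assumptionR}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\DeclareMathOperator{\Var}{Var}
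\allowdisplaybreaks

\title{\Large\bf Rank Invariance and Identification of Marginal Policy Effects\\ in Triangular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes when instruments identify the marginal policy effect (MPE) of a continuous endogenous variable under an unrestricted outcome equation. Each individual responds monotonically to a latent index of $k\geq1$ instruments, and first-stage heterogeneity may have any dimension. Under regularity conditions, the MPE is point identified if and only if individuals who share an index never exchange treatment ranks. With one instrument, this is a converse to the control variable theorem of Imbens and Newey: when their condition fails, the MPE is not identified even if the first stage is known. With $k$ instruments of full support, it yields identification under $k$-dimensional heterogeneity and an unknown first stage. We also obtain the sharp identified set, for any given first stage, in closed form.
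\end{abstract}

\section{Introduction}
This paper determines when instrumental variables identify the \textit{marginal policy effect} (MPE), the response of a feature of the outcome distribution to a small change in a continuous policy variable \citep{firpo2009,rothe2012,mms2024}. \citet{wzz2025} show that the MPE is a weighted average of structural derivatives, whether or not the policy variable is exogenous. To identify it under endogeneity, they follow \citet{imbensNewey2009} and \citet{rothe2010} in assuming that the first stage is monotone in a scalar unobservable. That assumption fails as soon as individuals differ both in their level of treatment and in their response to the instrument. Since the MPE is a single local average, one might hope that it survives such heterogeneity.

Our first contribution is to show that it does not. With one instrument, scalar monotonicity is \emph{necessary}. In our class of models, at every first stage that violates it, there are outcome equations that fit the data exactly and have different MPEs. This holds for a single fixed policy and functional, and for an analyst who knows the first-stage function and the distribution of its unobservables. It also holds for the \textit{local average structural derivative} (LASD) of \citet{hm2007}. The proof rests on a rigidity lemma that turns a second-order condition on the first stage into a first-order one. The lemma is global in nature, and its conclusion fails for policies that act only on a bounded range of treatment levels.

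Our second contribution concerns several instruments. We let each individual respond, through an unknown function, to her own unobserved linear index of $k$ instruments. The MPE is then identified exactly when ranks are preserved \emph{among individuals who share an index}. Thus $k$ instruments accommodate $k$ dimensions of heterogeneity, although the usual control variable is invalid. In the linear random coefficient first stage, the direction of the slope vector may be arbitrarily heterogeneous, while its length must be determined by its direction. When the condition fails, we give the sharp bounds on the MPE. They are finite without any bound on the structural derivative.

Multidimensional first-stage heterogeneity has a substantial literature. \citet{kasy2011} characterizes the existence of control functions, which leaves open whether a given parameter can be identified in another way. \citet{kasy2014} proposed such a way under monotonicity in the instrument, but his claim was corrected by \citet{hhkm2017}. \citet{hhm2017} prove non-identification in the linear triangular model with random coefficients. These results show that identification fails somewhere in a large model, whereas ours locates the first stages at which it fails. \citet{agi2000} and \citet{cfnq2026} allow arbitrary heterogeneity and identify compliance-weighted averages, which differ from the MPE. For discrete treatments, \citet{nps2023} and \citet{goff2024} give necessary and sufficient conditions for identification. The closest antecedent of our positive result is \citet{gh2015}, who recover distributions conditional on first-stage random coefficients for a binary treatment.

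Section \ref{sec:target} defines the parameter, and Section \ref{sec:rep} represents it through a latent score. Section \ref{sec:id} contains the identification results. Section \ref{sec:scope} examines their limits, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Target Parameter}\label{sec:target}
The outcome $Y$ and the policy variable $D$ are real valued. Covariates are omitted to lighten the notation.

\begin{definition}[Policy]\label{def:policy}
A \textit{policy} is a family of maps $\pi_t$ of $\R$ onto $\R$, $t\in[0,1]$, that is $C^2$ in $(t,d)$, with $\pi_0(d)=d$ and $\partial_d\pi_t>0$. The function $b_t:=\partial_t\pi_t/\partial_d\pi_t$ satisfies $|b_t(d)|\leq C(1+|d|)$ and $|b_t'(d)|\leq C$ for a constant $C$. We write $\dot\pi:=b_0$, and $Y^t$ for the outcome when $D$ is replaced by $\pi_t(D)$.
\end{definition}

Location shifts $\pi_t(d)=d+t$ and smooth location-scale shifts are the leading cases.

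\begin{definition}[Marginal Policy Effect]\label{def:mpe}
For a real-valued functional $\Gamma$, the MPE is
\[
\theta_\Gamma:=\lim_{t\downarrow0}\frac{\Gamma(F_{Y^t})-\Gamma(F_Y)}{t}.
\]
Throughout, $\Gamma$ has an \textit{influence function} $\psi\in L^2(F_Y)$ in the following sense. It is Hadamard differentiable at $F_Y$ in the supremum norm, tangentially to the functions $y\mapsto\E[\one\{Y\leq y\}a(Y)]$ with $a\in L^2(F_Y)$ and $\E[a(Y)]=0$, and its derivative in such a direction is $\E[\psi(Y)a(Y)]$.
\end{definition}

\begin{example}
If $Y$ has a continuous density that is positive at its $\tau$-th quantile $q_\tau$, the quantile functional has $\psi(y)=(\tau-\one\{y\leq q_\tau\})/f_Y(q_\tau)$; see \citet[Chapter 21]{vaart1998}. Its MPE is denoted by $\theta_Q(\tau)$. Other examples are $F\mapsto F(y)$ and, for outcomes confined to a compact subinterval of $(0,\infty)$, the mean and the Gini coefficient.
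\end{example}

\section{Structural Representation}\label{sec:rep}
\subsection{The Triangular System and Related Assumptions}
Let $\mathbb{S}$ be the set of unit vectors in $\R^k$ whose first nonzero coordinate is positive. We observe $(Y,D,Z)$, where $Z\in\R^k$ is the vector of instruments.

\begin{assumptionS}\label{A:S}~
\begin{itemize}
\item[(a)] For measurable functions $m$ and $h$,
\[
Y=m(D,\varepsilon),\qquad Y^t=m(\pi_t(D),\varepsilon),\qquad D=h(\Omega'Z,A,\xi),\qquad Z\indep(\varepsilon,A,\xi).
\]
The unobservables $\varepsilon$ and $\xi$ take values in standard Borel spaces, and $\Omega=\Omega(\xi)\in\mathbb{S}$.
\item[(b)] $A$ is uniform on $(0,1)$ and independent of $\xi$. For each $\xi$, the function $h(r,a,\xi)$ is $C^2$ in $(r,a)\in\R\times(0,1)$, $\partial_ah>0$, and $h(r,\cdot,\xi)$ maps onto $\R$.
\item[(c)] For each $\xi$, there are constants with $0<\underline c(\xi)\leq|\partial_rh(r,a,\xi)|\leq\overline c(\xi)<\infty$ for all $(r,a)$.
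\end{itemize}
\end{assumptionS}

We call $\xi$ the \textit{class}, $\Omega$ the \textit{direction}, $R:=\Omega'Z$ the \textit{index}, and $\eta:=(A,\xi)$ the \textit{type}. The \textit{first stage} consists of $h$, the map $\Omega(\cdot)$ and the law of $\xi$. A \textit{structure} is a first stage together with $m$ and the law of $\varepsilon$ given $\eta$.

Part (b) retains the continuous monotone shock of \citet{imbensNewey2009}. Its uniformity and independence are normalizations. The additional unobservable $\xi$ is unrestricted: it may be discrete, finite dimensional or a random function. Part (c) makes each individual monotone in her index, but the sign may vary across individuals, so defiers are allowed. No restriction is placed on $m$ or on the dependence between $\varepsilon$ and $\eta$. When $k=1$, we have $\Omega=1$ and $R=Z$.

Let $p_\omega$ be the density of $\omega'Z$, and define the \textit{latent score}
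\begin{equation}\label{eq:s}
s:=\frac{\partial_r^2h(R,\eta)}{(\partial_rh(R,\eta))^2}-\frac{p_\Omega'(R)}{p_\Omega(R)\,\partial_rh(R,\eta)}.
\end{equation}

\begin{assumptionR}[Regularity]\label{A:R}~
\begin{itemize}
\item[(a)] For each $\omega\in\mathbb{S}$, $p_\omega$ exists and is $C^1$ on $\R$, and $J_\omega:=\{r:p_\omega(r)>0\}$ is an interval.
\item[(b)] If $k\geq2$, then $Z$ has a density that is positive almost everywhere on $\R^k$.
\item[(c)] $\E[1/\underline c(\xi)]<\infty$ and $\E[(1+D^2)s^2]<\infty$.
\end{itemize}
\end{assumptionR}

A single instrument may have bounded support, provided its density vanishes smoothly at the boundary. Assumptions \ref{A:S} and \ref{A:R} are maintained from now on, for the true structure and for all competing ones.

\subsection{Score Representation of the MPE}
Let $\zeta(\cdot,\eta)$ be the inverse of $h(\cdot,\eta)$. Given $\eta$, the variable $D$ has density
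\[
g(d|\eta)=p_\Omega(\zeta(d,\eta))\,|\partial_d\zeta(d,\eta)|,
\]
and differentiation shows that $s=-\partial_d\ln g(D|\eta)$. The \textit{policy score} is $S:=\dot\pi(D)s-\dot\pi'(D)$.

\begin{theorem}[Score Representation]\label{thm:score}
As $t\downarrow0$, $t^{-1}\{F_{Y^t}(y)-F_Y(y)\}$ converges to $\E[\one\{Y\leq y\}S]$ uniformly in $y$. Moreover, $\E[S]=0$ and
\[
\theta_\Gamma=\E[\psi(Y)S].
\]
\end{theorem}

Theorem \ref{thm:score} is the representation of \citet[Theorem 1]{wzz2025} after an integration by parts in the manner of \citet{stoker1986}, carried out conditionally on the type. A related latent score appears as the endogeneity bias in their Theorem 2. For our purposes, the advantage is that the derivative has moved from the outcome equation to the first stage.

\section{Identification}\label{sec:id}
\subsection{The Identified Set}
Two structures are \textit{observationally equivalent} if they generate the same law of $(Y,D,Z)$. Put $W:=(D,R,\Omega)$. For $k\geq2$, neither $R$ nor $\Omega$ is observed.

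\begin{proposition}\label{prop:inv}
Two structures with the same law of $Z$ are observationally equivalent if and only if they generate the same law of $(Y,W)$.
\end{proposition}

The reason is that individuals with direction $\omega$ contribute a function of $\omega'z$ to any regression on $Z=z$. The Fourier transform of such a function is carried by the line through $\omega$, so different directions can be separated. This is the Radon inversion idea used for binary treatments by \citet{gh2015}.

Let $Q(u|w)$, $Q_\psi(u|w)$ and $Q_S(u|w)$ be the conditional quantile functions of $Y$, $\psi(Y)$ and $S$ given $W=w$. Define
\[
\lo:=\E\int_0^1Q_\psi(u|W)\,Q_S(1-u|W)\dif u,\qquad \hi:=\E\int_0^1Q_\psi(u|W)\,Q_S(u|W)\dif u.
\]
We call an outcome equation \textit{smooth} if $m$ is $C^1$ in $d$ and $\E|\partial_dm(D,\varepsilon)|<\infty$. The next condition is used only in statements about smooth outcome equations.

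\begin{assumptionR}[Regularity]\label{A:Q}
$Q(u|d,r,\omega)$ has a version that is $C^1$ in $(u,d,r)\in(0,1)\times\R^2$ for each $\omega$. Moreover, $\E|Y|<\infty$ and $\E\int_0^1\{|\partial_dQ(u|W)|+|\partial_rQ(u|W)|/\underline c(\xi)\}\dif u<\infty$.
\end{assumptionR}

\begin{theorem}[Sharp Bounds]\label{thm:set}
The values of $\theta_\Gamma$ over all observationally equivalent structures with the true first stage form the bounded interval $[\lo,\hi]$. Under Assumption \ref{A:Q}, every point of $(\lo,\hi)$ is attained by a smooth outcome equation.
\end{theorem}

The data and the first stage determine the conditional laws of $Y$ and $S$ given $W$. Theorem \ref{thm:set} says that they place no restriction on the dependence between the two. The construction lets the outcome equation recover the index from $(D,\eta)$, an idea related to the untestability result of \citet{gunsilius2021}. Rearrangement bounds arise for a different reason, limited instrument support, in \citet{marx2024} and \citet{tbs2026}.

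\begin{corollary}\label{cor:q}
Let $F_\tau:=\pb[Y\leq q_\tau|W]$. The sharp bounds on the quantile MPE, given the first stage, are
\[
-\frac{1}{f_Y(q_\tau)}\E\int_{1-F_\tau}^1Q_S(u|W)\dif u\;\leq\;\theta_Q(\tau)\;\leq\;-\frac{1}{f_Y(q_\tau)}\E\int_0^{F_\tau}Q_S(u|W)\dif u.
\]
Each bound is attained by one structure for all $\tau$ simultaneously.
\end{corollary}

\subsection{A Necessary and Sufficient Condition}
\begin{definition}[Rank Invariance within Directions]\label{def:ri}
The first stage satisfies \textit{RI} if there are a measurable $V=V(\eta)\in(0,1)$ and a measurable $\tilde h(r,u,\omega)$, strictly increasing in $u$, such that with probability one
\[
h(r,\eta)=\tilde h(r,V,\Omega)\quad\text{for all }r\in J_\Omega.
\]
\end{definition}

For $k=1$, RI is the scalar monotonicity condition of \citet{imbensNewey2009}. For $k\geq2$, it allows the $k$-dimensional heterogeneity $(V,\Omega)$. Individuals with different directions then exchange ranks as $Z$ varies. Let $Q_D(u|r,\omega)$ be the conditional quantile function of $D$ given $(R,\Omega)$, which is identified by Proposition \ref{prop:inv}. The following is our main result.

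\begin{theorem}[Characterization of Point Identification]\label{thm:main}~
\begin{itemize}
\item[(i)] \emph{Sufficiency.} Observationally equivalent structures that satisfy RI have the same MPE, for every policy and functional. One may take $V=F_{D|R,\Omega}(D|R,\Omega)$, and
\begin{equation}\label{eq:id}
\theta_\Gamma=\E\bigg[\psi(Y)\bigg\{\dot\pi(D)\bigg(\frac{\partial_r^2Q_D}{(\partial_rQ_D)^2}-\frac{p_\Omega'(R)}{p_\Omega(R)\,\partial_rQ_D}\bigg)-\dot\pi'(D)\bigg\}\bigg],
\end{equation}
where the derivatives of $Q_D$ are evaluated at $(V|R,\Omega)$.
\item[(ii)] \emph{Necessity.} Fix a policy with $\dot\pi\neq0$ almost everywhere and a functional with $\Var(\psi(Y)|W)>0$ almost surely. If RI fails, then $\lo<\hi$. Hence $\theta_\Gamma$ is not point identified, even if the first stage is known and, under Assumption \ref{A:Q}, the outcome equation is required to be smooth.
\end{itemize}
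\end{theorem}

Part (i) requires no knowledge of $h$ or of the law of $\xi$. For $k=1$ it is the known control variable result, and for $k\geq2$ it is, to our knowledge, new. Part (ii) appears to be new for every $k$. Its variance condition concerns an identified distribution, and for quantiles it reads $0<F_\tau<1$. Some such condition is needed, since $\lo=\hi$ whenever $\psi(Y)$ is a function of $W$.

The key step in part (ii) is the following. Theorem \ref{thm:set} gives point identification exactly when $s$ is a function of $W$. By \eqref{eq:s}, this says that the response curves $h(\cdot,\eta)$ with a given direction solve a common \emph{second-order} differential equation. RI says that they solve a common \emph{first-order} equation. Solutions of a second-order equation can cross, so the first property looks much weaker.

To compare the two, let $G_\xi(r,\cdot)$ be the inverse of $h(r,\cdot,\xi)$. The \textit{slope field} of class $\xi$ is $v_\xi(r,d):=\partial_rh(r,G_\xi(r,d),\xi)$. Since $\partial_r^2h=\partial_rv_\xi+v_\xi\partial_dv_\xi$, we have $s=\mathcal{S}(p_\Omega,v_\xi)(R,D)$, where
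\begin{equation}\label{eq:op}
\mathcal{S}(p,v):=-\frac1p\,\partial_r\Big(\frac pv\Big)+\partial_d\ln|v|.
\end{equation}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $p$ be a $C^1$ probability density on $\R$ such that $J:=\{p>0\}$ is an interval. Let $v_1,v_2$ be $C^1$ functions on $\R^2$ with $0<\underline c\leq|v_i|\leq\overline c<\infty$, and let $I$ be an unbounded open interval. If $\mathcal{S}(p,v_1)=\mathcal{S}(p,v_2)$ on $J\times I$, then $v_1=v_2$ on $J\times I$.
\end{lemma}

The proof adapts Weierstrass's argument for fields of extremals \citep[see][]{gelfand1963}. If two response curves with a common score cross, a certain integral between them becomes positive and never decreases. But that integral must return to zero in the tail of the instrument distribution.

The same condition governs the LASD, $\theta_{\mathrm{LASD}}(d,y):=\E[\partial_dm(D,\varepsilon)|D=d,Y=y]$.

\begin{corollary}\label{cor:lasd}
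Restrict attention to smooth outcome equations. Among structures satisfying RI, the LASD is identified. If RI fails, Assumption \ref{A:Q} holds, and $Y$ is nondegenerate given $W$ almost surely, then the LASD is not identified even when the first stage is known.
\end{corollary}

Consequently, under the conditions of Theorem \ref{thm:main}(ii), identifying one MPE is as demanding as identifying the entire LASD. The strategy of \citet{wzz2025}, which passes through the LASD, therefore loses no generality in this model.

\begin{remark}
Under RI, $\varepsilon\indep D\,|\,(V,\Omega)$, and the law of $(Y,D,V,\Omega)$ is identified. The control variable formulas of \citet{imbensNewey2009} and \citet[Proposition 2]{wzz2025} thus apply, under their own regularity conditions, with the unobserved $\Omega$ in the role of a covariate.
\end{remark}

\begin{remark}
The non-identification in part (ii) uses only the ``if'' half of Proposition \ref{prop:inv}. That half needs neither Assumption \ref{A:R}(b) nor linearity of the index. Necessity therefore extends to any index $R=\iota(Z,\Omega)$ whose conditional density given $\Omega$ satisfies Assumption \ref{A:R}(a).
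\end{remark}

\subsection{Random Coefficient First Stage}
Consider the model
\begin{equation}\label{eq:rc}
D=\alpha+\beta'Z,\qquad Z\indep(\varepsilon,\alpha,\beta),
\end{equation}
where $\beta\neq0$ and $\alpha$ has a positive $C^1$ density on $\R$ given $\beta$. Write $\beta=L\Omega$, with signed length $L$ and $\Omega\in\mathbb{S}$. Assumption \ref{A:S} holds with $\xi=\beta$, and $s=-p_\Omega'(R)/\{Lp_\Omega(R)\}$.

\begin{corollary}\label{cor:rc}
In model \eqref{eq:rc}, let $Z$ have an almost everywhere positive density. Then $[\lo,\hi]$ is the identified set for $\theta_\Gamma$ when the law of $(\alpha,\beta)$ is unknown. For a policy and functional as in Theorem \ref{thm:main}(ii), it is a single point if and only if $L$ is almost surely a function of $\Omega$.
\end{corollary}

For instance, the MPE is identified if $\beta$ takes countably many values, no two of them proportional. It is not identified if $\beta$ has a density on $\R^k$, however large $k$ is.

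\begin{example}
Let $k=1$, $Z\sim N(0,1)$, $\beta\in\{\beta_1,\beta_2\}$ and $\pi_t(d)=d+t$. Then $S=Z/\beta$. With $w:=\pb[\beta=\beta_1|D,Z]$, Corollary \ref{cor:q} gives
\[
\hi-\lo=\frac{|1/\beta_1-1/\beta_2|}{f_Y(q_\tau)}\;\E\big[|Z|\min\{w,\,1-w,\,F_\tau,\,1-F_\tau\}\big].
\]
\end{example}

\section{Scope of the Characterization}\label{sec:scope}
Theorem \ref{thm:set} holds the first stage fixed. If the first stage is unrestricted as well, the data say nothing about the MPE.

\begin{proposition}\label{prop:unbounded}
Suppose that $\dot\pi\not\equiv0$ and $\Var(\psi(Y)|W)>0$ almost surely. Then every real number is the MPE of some observationally equivalent structure. If the true structure satisfies RI, then for any $\delta>0$ the equivalent structure can be chosen so that the slopes $\partial_rh$ of individuals with the same $W$ differ by at most $\delta$.
\end{proposition}

Thus approximate equality of first-stage slopes does not even determine the sign of the MPE. A sensitivity analysis must also control the curvature term in \eqref{eq:s}.

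Next, consider policies that leave some treatment levels unchanged. If $\dot\pi$ is nonzero almost everywhere on an open half-line $I$ and zero elsewhere, Lemma \ref{lem:rigid} still applies. The proof of Theorem \ref{thm:main}(ii) then shows that identification requires classes with a common direction $\omega$ to share their slope field on $J_\omega\times I$. For a bounded interval, this conclusion is false.

\begin{proposition}\label{prop:exception}
Let $k=1$ and $Z\sim N(0,1)$, and let $I$ be a bounded open interval. There is a first stage with two classes whose response curves cross at treatment levels in $I$, such that $\lo=\hi$ for every outcome equation, every functional, and every policy with $\dot\pi=0$ outside $I$.
\end{proposition}

Table \ref{tb:sum} collects the results.

\begin{table}[htb]
\centering\small
\caption{Identified Sets for the MPE}\label{tb:sum}
\begin{tabular}{lll}
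\toprule
First stage & Identified set & Source\\
\midrule
Unknown, RI, $k=1$ & Point & \citet{imbensNewey2009,rothe2010}\\
Unknown, RI, $k\geq2$ & Point & Theorem \ref{thm:main}(i)\\
Known, RI fails & $[\lo,\hi]$ with $\lo<\hi$ & Theorems \ref{thm:set} and \ref{thm:main}(ii)\\
Linear, unknown coefficient law & $[\lo,\hi]$ & Corollary \ref{cor:rc}\\
Unknown, RI not imposed & $\R$ & Proposition \ref{prop:unbounded}\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize \textit{Note:} The policy and functional are as in Theorem \ref{thm:main}(ii).}
\end{table}

\section{Conclusion}\label{sec:conc}
In triangular systems with a monotone latent index and an unrestricted outcome equation, rank invariance within directions is the exact condition for identifying marginal policy effects. One instrument cannot do more than the control variable method does. Each further instrument accommodates one further dimension of heterogeneity.

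Two questions are left open. We have not treated first stages that are non-monotone in the index or lack a full-support shock. We have also not studied estimation, which for $k\geq2$ involves inverting a Radon-type transform.

\appendix
\numberwithin{equation}{section}
\section{Proofs}
We write $\rho_\xi:=\partial_dG_\xi$. By Assumption \ref{A:S}(b), $G_\xi$ is $C^2$, $\rho_\xi$ is positive and $C^1$, and $v_\xi=-\partial_rG_\xi/\rho_\xi$ is $C^1$. Given $\xi$, the pair $(R,D)$ has density $p_\Omega(r)\rho_\xi(r,d)$. Since $A=G_\xi(R,D)$, conditioning on $(R,\eta)$ is the same as conditioning on $(R,D,\xi)$.

\subsection{Proof of Theorem \ref{thm:score}}
Fix $\eta$ and write $g=g(\cdot|\eta)$. This function is $C^1$ and nonnegative, so $g'=0$ wherever $g=0$. Put $\sigma_t:=-(b_tg)'$. Then $S=\sigma_0(D)/g(D)$ and
\[
|\sigma_t|\leq\bar\sigma:=C\{(1+|d|)|g'|+g\},
\]
where $\E\int\bar\sigma<\infty$ by Assumption \ref{A:R}(c).

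Let $T_tf:=(f/\partial_d\pi_t)\circ\pi_t^{-1}$, so that $T_tg$ is the density of $\pi_t(D)$ given $\eta$. Each $T_t$ is an isometry of $L^1(\R)$. Also $T_tf\to f$ in $L^1$ as $t\downarrow0$, first for continuous $f$ with compact support and then for all $f$ by density. For $\phi\in C_c^1(\R)$, integration by parts gives
\[
\partial_t\int(\phi\circ\pi_t)\,g=\int(\phi\circ\pi_t)'\,b_tg=\int(\phi\circ\pi_t)\,\sigma_t .
\]
Hence $T_tg-g=\int_0^tT_u\sigma_u\dif u$. Furthermore,
\[
\|T_u\sigma_u-\sigma_0\|_1\leq\|\sigma_u-\sigma_0\|_1+\|T_u\sigma_0-\sigma_0\|_1\to0,
\]
and the left side is at most $2\|\bar\sigma\|_1$. Dominated convergence yields $\E\|t^{-1}(T_tg-g)-\sigma_0\|_1\to0$.

Since $Z\indep(\varepsilon,\eta)$, we have $\pb[Y^t\in B]=\E\int\one\{m(d,\varepsilon)\in B\}\,T_tg(d)\dif d$ for every Borel set $B$. Therefore $t^{-1}(\pb[Y^t\in B]-\pb[Y\in B])\to\E[\one\{Y\in B\}S]$ uniformly in $B$. Taking $B=\R$ gives $\E[S]=0$. Finally, $S\in L^2$, so Definition \ref{def:mpe} applies with $a(Y)=\E[S|Y]$. \qed

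\subsection{Proof of Proposition \ref{prop:inv}}
Let $\mu$ be the law of $\Omega$. For bounded measurable $\phi$, define
\[
H_\omega(r):=\E\big[\phi\big(m(h(r,\eta),\varepsilon),h(r,\eta)\big)\,\big|\,\Omega=\omega\big].
\]
Independence gives $\E[\phi(Y,D)|Z,\Omega]=H_\Omega(R)$, so $H$ is also the regression of $\phi(Y,D)$ on $(R,\Omega)$.

\textit{If.} The law of $(Y,W)$ determines $\mu$, and it determines $H_\Omega(R)$ almost surely. Since $Z\indep\Omega$, it determines $\E[\phi(Y,D)\chi(Z)]=\E[H_\Omega(R)\chi(Z)]$ for every bounded $\chi$.

\textit{Only if.} The case $k=1$ is immediate, so let $k\geq2$. Take $\phi$ that vanishes for $|d|>n$. The set $\{r:|h(r,\eta)|\leq n\}$ has length at most $2n/\underline c(\xi)$, and so
\begin{equation}\label{eq:int}
\iint|H_\omega(r)|\dif r\,\mu(\mathrm{d}\omega)\leq2n\|\phi\|_\infty\E[1/\underline c(\xi)]<\infty.
\end{equation}
By Assumption \ref{A:R}(b), the data determine $\Phi(z):=\int H_\omega(\omega'z)\,\mu(\mathrm{d}\omega)$ for Lebesgue almost every $z$.

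Let $f\in C_c^\infty(\R^k)$, $\hat f(z):=\int e^{-ix'z}f(x)\dif x$ and $\hat H_\omega(\lambda):=\int e^{-i\lambda r}H_\omega(r)\dif r$. By Fourier inversion in the directions orthogonal to $\omega$, the integral of $\hat f$ over the hyperplane $\{\omega'z=r\}$ is $(2\pi)^{k-1}\int e^{-i\lambda r}f(\lambda\omega)\dif\lambda$. Fubini's theorem then gives
\[
\int\Phi(z)\hat f(z)\dif z=(2\pi)^{k-1}\iint f(\lambda\omega)\,\hat H_\omega(\lambda)\dif\lambda\,\mu(\mathrm{d}\omega).
\]
By \eqref{eq:int}, the complex measure $\hat H_\omega(\lambda)\dif\lambda\,\mu(\mathrm{d}\omega)$ has finite variation on bounded sets. The display identifies its image under $(\lambda,\omega)\mapsto\lambda\omega$. This map is a Borel isomorphism from $(\R\setminus\{0\})\times\mathbb{S}$ onto $\R^k\setminus\{0\}$, and $\{\lambda=0\}$ is null. The measure itself is therefore identified.

For each Borel $B\subseteq\mathbb{S}$, we thus know the Fourier transform of the integrable function $\int_BH_\omega(\cdot)\,\mu(\mathrm{d}\omega)$, and hence the function. This identifies the measure $H_\omega(r)\dif r\,\mu(\mathrm{d}\omega)$. Multiplying it by the known $p_\omega(r)$ gives $\E[\phi(Y,D)\one\{(R,\Omega)\in\cdot\}]$. As $\phi$ and $n$ vary, these determine the law of $(Y,W)$. \qed

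\subsection{Proof of Theorem \ref{thm:set}}
\textit{Step 1: the bounds.} An observationally equivalent structure with the true first stage has the true laws of $(Y,W)$ and $(S,W)$. For square-integrable variables with given marginal laws, the expected product is largest under the comonotone coupling and smallest under the countermonotone one \citep{css1976}. Applying this given $W$ to Theorem \ref{thm:score} yields $\lo\leq\theta_\Gamma\leq\hi$. The endpoints are finite by the Cauchy--Schwarz inequality.

\textit{Step 2: attainment.} Put $f(u,w):=\psi(Q(u|w))$. A \textit{coupling} is a random variable $U$, defined jointly with $(R,\eta)$, that is uniform on $(0,1)$ and independent of $W$. Its \textit{value} is $\E[f(U,W)S]$. Let $K(\cdot|r,\eta)$ be the conditional distribution function of $U$ given $(R,\eta)$. Take $U_0$ uniform and independent of $(Z,\eta)$, set $\tilde\varepsilon:=(\eta,U_0)$, and define
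\begin{equation}\label{eq:mtilde}
\tilde m(d,\tilde\varepsilon):=Q\Big(K^{-1}\big(U_0\,\big|\,\zeta(d,\eta),\eta\big)\;\Big|\;d,\zeta(d,\eta),\Omega\Big).
\end{equation}
Then $Z\indep(\tilde\varepsilon,\eta)$. Because $\zeta(D,\eta)=R$, the vector $(\tilde m(D,\tilde\varepsilon),R,\eta)$ has the law of $(Q(U|W),R,\eta)$. The new structure therefore reproduces the law of $(Y,W)$ and is observationally equivalent by Proposition \ref{prop:inv}. Its MPE is the value of $U$. This argument applies to any first stage that generates the true law of $W$.

Given $W$, couple $\psi(Y)$ and $S$ comonotonically or countermonotonically. Then draw $U$ from the conditional law of an independent uniform given the resulting value of $f(U,W)$, and draw $(R,\eta)$ from its law given $(S,W)$. This produces couplings with values $\hi$ and $\lo$. Mixtures of couplings are couplings, so the whole interval is attained.

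\textit{Step 3: reduction to finitely many weights.} We next show that the value of any coupling $U$ is a limit of MPEs of smooth outcome equations. Let $B_j(u):=N\binom{N-1}{j}u^j(1-u)^{N-1-j}$ for $j=0,\dots,N-1$. These are probability densities with sum $N$. Suppose that functions $w_j(R,D,\xi)$ satisfy
\begin{equation}\label{eq:w}
w_j\geq0,\qquad\sum_jw_j=1,\qquad\E[w_j|W]=1/N.
\end{equation}
Then the conditional density $\sum_jw_jB_j$ defines a coupling. Its value is continuous under almost sure convergence of the weights.

Given $U$, draw $j$ with probability $B_j(U)/N$, and then draw $U_N$ from $B_j$. This is a coupling of the form \eqref{eq:w}, and $U_N\to U$ in probability as $N\to\infty$. All the pairs $(U_N,W)$ have the same law, and bounded functions continuous in $u$ are dense in $L^2$ of that law. Hence $f(U_N,W)\to f(U,W)$ in $L^2$. It therefore suffices to treat couplings of the form \eqref{eq:w}.

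\textit{Step 4: smoothing the weights.} Let $E$ be the set of classes with $\underline c(\xi)\geq1/M$ and $|\nabla\ln\rho_\xi|\leq M$ on $[-n-1,n+1]^2$. For $\delta\in(0,1)$, define
\[
e_j:=(1-\delta)\,\one\{|R|\leq n,\ |D|\leq n,\ \xi\in E\}\,\big(\pb[\xi\in E|W]\,w_j-\E[\one_E(\xi)w_j|W]\big).
\]
Then $\sum_je_j=0$, $\E[e_j|W]=0$ and $-(1-\delta)/N\leq e_j\leq1$. Letting $M\to\infty$, then $n\to\infty$ and $\delta\to0$, gives $1/N+e_j\to w_j$.

Fix $(M,n,\delta)$, and view $e_j$ as a function of $(r,d,\xi)$ that vanishes for $r\notin J_\Omega$. By Bayes' rule, $\E[e_j|W]=0$ means that $\E[\rho_\xi(r,d)e_j(r,d,\xi)|\Omega]=0$ for almost all $(r,d)$. Let $\varphi_\kappa$ be a standard mollifier on $\R^2$ of radius $\kappa<1$, and put
\[
e_j^\kappa:=\frac{(\rho_\xi e_j)*\varphi_\kappa}{\rho_\xi}.
\]
The two linear constraints are preserved, the second by Fubini's theorem. By the definition of $E$, we have $e_j^\kappa\geq-(1-\delta)e^{M\kappa}/N$, which exceeds $-1/N$ for small $\kappa$. So $1/N+e_j^\kappa$ satisfies \eqref{eq:w} and is bounded away from zero. Each $e_j^\kappa$ is $C^1$ in $(r,d)$, with gradient bounded uniformly in $(r,d,\xi)$. Finally, $e_j^\kappa\to e_j$ almost everywhere as $\kappa\to0$.

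\textit{Step 5: smoothness of $\tilde m$.} For these weights,
\[
K(u|\zeta(d,\eta),\eta)=u+\sum_je_j^\kappa(\zeta(d,\eta),d,\xi)\int_0^uB_j .
\]
This function is $C^1$ in $(u,d)$, and its $u$-derivative lies between a positive constant and $N$. Its $d$-derivative vanishes at $u=0$ and $u=1$. That derivative is also uniformly Lipschitz in $u$, because $|\partial_d\zeta|\leq M$ on $E$. By the implicit function theorem, $\tilde U:=K^{-1}(U_0|\zeta(d,\eta),\eta)$ is $C^1$ in $d$, with $|\partial_d\tilde U|\leq C\min\{\tilde U,1-\tilde U\}$. Under Assumption \ref{A:Q}, the function \eqref{eq:mtilde} is then $C^1$ in $d$, and
\[
|\partial_d\tilde m|\leq|\partial_dQ|+|\partial_rQ|/\underline c(\xi)+C\min\{\tilde U,1-\tilde U\}\,\partial_uQ.
\]
The right side is integrable at $d=D$. Indeed, the conditional density of $\tilde U$ is at most $N$, and
\[
\int_0^1\min\{u,1-u\}\,\partial_uQ(u|W)\dif u=\int_0^1|Q(u|W)-Q(1/2|W)|\dif u\leq\E[|Y|\,|\,W].
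\]
Smooth outcome equations thus come arbitrarily close to both $\lo$ and $\hi$. Choosing between two of them by an independent coin, included in $\tilde\varepsilon$, gives every point of $(\lo,\hi)$. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}
The reflections $r\mapsto-r$ and $d\mapsto-d$, each with $v_i$ changing sign, preserve the hypotheses. We may therefore assume that $I$ is unbounded above and $v_1>0$. Put $\gamma_i:=p/v_i$ and $\lambda:=v_1/v_2$. By \eqref{eq:op}, equality of the scores is the conservation law
\begin{equation}\label{eq:cons}
\partial_r(\gamma_2-\gamma_1)=-p\,\partial_d\ln|\lambda|\qquad\text{on }J\times I.
\end{equation}
Fix $(r_0,d_0)\in J\times I$. There is a sequence $r_n\uparrow\sup J$ in $J$ with $(r_n-r_0)p(r_n)\to0$. This follows from continuity of $p$ if $\sup J$ is finite, and from integrability of $p$ otherwise. In particular, $p(r_n)\to0$.

Suppose first that $v_2<0$. Then $2p/\overline c\leq\gamma_1-\gamma_2\leq2p/\underline c$ and $|\ln|\lambda||\leq\ln(\overline c/\underline c)$. Integrating \eqref{eq:cons} over $[r_0,r_n]\times[d_0,d_0+\ell]$ gives
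\[
\ell\,\big\{2p(r_0)/\overline c-2p(r_n)/\underline c\big\}\leq2\ln(\overline c/\underline c).
\]
For large $n$ the expression in braces is positive, and letting $\ell\to\infty$ is a contradiction. Hence $v_2>0$ and $\lambda>0$.

Let $h_i$ solve $h_i'(r)=v_i(r,h_i(r))$ with $h_i(r_0)=d_0$. Both solutions exist for all $r$ and are increasing, so they stay in $I$ for $r\geq r_0$. For $r\in[r_0,\sup J)$, define
\[
\mathcal{N}(r):=\int_{h_2(r)}^{h_1(r)}(\gamma_2-\gamma_1)(r,d)\dif d,\qquad\lambda_i(r):=\lambda(r,h_i(r)).
\]
Note that $(\gamma_2-\gamma_1)v_1=p(\lambda-1)$ and $(\gamma_2-\gamma_1)v_2=p(1-1/\lambda)$. Leibniz's rule and \eqref{eq:cons} give
\begin{align*}
\mathcal{N}'&=p(\lambda_1-1)-p(1-1/\lambda_2)-p(\ln\lambda_1-\ln\lambda_2)\\
&=p\,\{\mathcal{E}(\lambda_1)+\mathcal{E}(1/\lambda_2)\},\qquad\mathcal{E}(x):=x-1-\ln x.
\end{align*}
The function $\mathcal{E}$ is nonnegative and vanishes only at $1$. So $\mathcal{N}$ is nondecreasing, with $\mathcal{N}(r_0)=0$. On the other hand,
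\[
|\mathcal{N}(r_n)|\leq(\overline c/\underline c)\,(r_n-r_0)\,p(r_n)\to0.
\]
Therefore $\mathcal{N}\equiv0$. Then $\mathcal{N}'(r_0)=0$ forces $\lambda(r_0,d_0)=1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We first show that three statements are equivalent:
\begin{itemize}
\item[(a)] RI holds;
\item[(b)] $s$ is almost surely a measurable function of $W$;
\item[(c)] for almost every $\omega$, almost all classes with direction $\omega$ share one slope field on $J_\omega\times\R$.
\end{itemize}

\textit{(a) implies (b).} By strict monotonicity, $V=\sup\{u\in\mathbb{Q}\cap(0,1):\tilde h(R,u,\Omega)<D\}$, which is a function of $W$. The derivatives in \eqref{eq:s} are limits of difference quotients of $\tilde h(\cdot,V,\Omega)$ at $R$. They are therefore functions of $W$ as well.

\textit{(b) implies (c).} Write $s=s_0(D,R,\Omega)$. Given $\xi$, the density of $(R,D)$ is positive on $J_\Omega\times\R$. Hence, for almost every $\xi$, we have $\mathcal{S}(p_\Omega,v_\xi)(r,d)=s_0(d,r,\Omega)$ almost everywhere on that set. Two such classes with the same direction have equal scores almost everywhere, and so everywhere by continuity. Lemma \ref{lem:rigid} with $I=\R$ gives (c).

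\textit{(c) implies (a).} Fix $\omega$ as in (c). For $r,r'\in J_\omega$, the flow of the common slope field from $r'$ to $r$ is an increasing bijection of $\R$. It carries $h(r',\eta)$ to $h(r,\eta)$. The function $F(d|r,\omega):=\E[G_\xi(r,d)|\Omega=\omega]$ is continuous in $(r,d)$ and strictly increasing in $d$. It is the distribution function of $h(r,\eta)$ given $\Omega=\omega$, and it is the continuous version of $F_{D|R,\Omega}$. Increasing bijections preserve ranks, so $V:=F(h(r,\eta)|r,\Omega)$ does not depend on $r\in J_\Omega$. Inverting gives
\begin{equation}\label{eq:hq}
h(r,\eta)=Q_D(V|r,\Omega)\quad\text{for all }r\in J_\Omega,
\end{equation}
which is RI.

\textit{Part (i).} Under RI, \eqref{eq:hq} holds with $V=F(D|R,\Omega)$. Substituting it into \eqref{eq:s} and using Theorem \ref{thm:score} gives \eqref{eq:id}. The right side of \eqref{eq:id} depends only on the laws of $(Y,W)$ and $Z$. These are identified by Proposition \ref{prop:inv}.

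\textit{Part (ii).} The substitution $u\mapsto1-u$ shows that
\[
\hi-\lo=\frac12\,\E\int_0^1\{Q_\psi(u|W)-Q_\psi(1-u|W)\}\{Q_S(u|W)-Q_S(1-u|W)\}\dif u.
\]
The integrand is nonnegative. It is positive for $u$ near $0$ whenever both $\psi(Y)$ and $S$ are nondegenerate given $W$. Under the variance condition, $\lo=\hi$ thus forces $S$ to be a function of $W$. Since $D$ has a density, $\dot\pi(D)\neq0$ almost surely. So $s=\{S+\dot\pi'(D)\}/\dot\pi(D)$ is a function of $W$, and RI holds. The remaining claims follow from Theorem \ref{thm:set}. \qed

\subsection{Proofs of the Corollaries}
\textit{Corollary \ref{cor:q}.} Since $\E[S]=0$, we have $\theta_Q(\tau)=-\E[\one\{Y\leq q_\tau\}S]/f_Y(q_\tau)$, and Theorem \ref{thm:set} gives the bounds. They are attained by coupling $Y$ itself countermonotonically or comonotonically with $S$ given $W$. These couplings do not depend on $\tau$. \qed

\medskip
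\noindent\textit{Corollary \ref{cor:lasd}.} Let $\chi\in C_c^1(\R)$, and let $\phi$ be bounded with a bounded continuous derivative. Integrating by parts against $g(\cdot|\eta)$, given $(\varepsilon,\eta)$, yields
\begin{equation}\label{eq:lasd}
\E[\phi'(Y)\chi(D)\,\theta_{\mathrm{LASD}}(D,Y)]=\E[\phi(Y)\{\chi(D)s-\chi'(D)\}].
\end{equation}
Under RI, the right side is identified. As $\phi'$ ranges over $C_c(\R)$ and $\chi$ over $C_c^1(\R)$, the left side determines the integrable function $\theta_{\mathrm{LASD}}$ almost surely.

If RI fails, apply Theorem \ref{thm:main}(ii) to the location shift and $\Gamma(F)=\int\arctan\dif F$. This gives two equivalent smooth structures with different values of $\E[\arctan(Y)s]$. Letting $\chi\to1$ in \eqref{eq:lasd} shows that this quantity equals $\E[\theta_{\mathrm{LASD}}(D,Y)/(1+Y^2)]$. The two LASDs therefore differ. \qed

\medskip
\noindent\textit{Corollary \ref{cor:rc}.} The regression $\E[e^{i\lambda D}|Z=z]$ is the characteristic function of $(\alpha,\beta)$ at $(\lambda,\lambda z)$. Such points are dense in $\R^{k+1}$, so all equivalent structures of the form \eqref{eq:rc} share the same first stage. Theorem \ref{thm:set} gives the identified set. The slope field of a class is the constant $L$. Statement (c) in the proof of Theorem \ref{thm:main} thus says that $L$ is a function of $\Omega$. \qed

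\subsection{Proof of Proposition \ref{prop:unbounded}}
By countable exhaustion, there are a compact rectangle $\mathcal{K}\subset\R\times\{\dot\pi\neq0\}$ with interior, a set $E$ of classes with positive probability, and a constant $M$ with the following properties. For $\xi\in E$, throughout $\mathcal{K}$, the functions $p_\Omega$, $\rho_\xi$ and $|v_\xi|$ are at least $1/M$. Moreover, $p_\Omega'$ and the first two derivatives of $G_\xi$ are bounded there by $M$.

Let $\chi$ be a nonzero smooth function supported in $\mathcal{K}$, with $0\leq\chi\leq1$. Put $\chi_n:=\one_E(\xi)\chi(r,d)\sin(nr)$. Split each class by an independent fair sign $\sigma$, and define
\[
G_{\xi,\sigma}:=G_\xi+\sigma n^{-3/2}\chi_n.
\]
For large $n$, inverting $G_{\xi,\sigma}(r,\cdot)$ gives a first stage that satisfies Assumptions \ref{A:S} and \ref{A:R}. Averaging over $\sigma$ shows that the law of $W$ is unchanged. Direct differentiation gives, uniformly over $\xi\in E$ and $\mathcal{K}$,
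\[
\Lambda:=\frac{\rho_{\xi,\sigma}}{\rho_\xi}=1+O(n^{-3/2}),\qquad v_{\xi,\sigma}=v_\xi+O(n^{-1/2}),\qquad\mathcal{S}(p_\Omega,v_{\xi,\sigma})=\frac{\sigma n^{1/2}\chi_n}{\rho_\xi v_\xi^2}+O(1).
\]
Nothing changes elsewhere. The second estimate gives the claim about slopes.

Let $\E$ refer to the original law of $(R,D,\xi)$ with an independent sign. The new law has density $\Lambda$ with respect to it. Let $S_n$ be the new policy score. With $f$ as in the proof of Theorem \ref{thm:set}, define
\[
\ell(u,W):=\frac14\Big\{\tanh f(u,W)-\int_0^1\tanh f(u',W)\dif u'\Big\},\qquad\kappa(W):=\int_0^1\ell f\dif u.
\]
The variance condition gives $\kappa>0$ almost surely. The functions $1\pm\ell\sigma\chi_n/\Lambda$ are probability densities in $u$ for large $n$. Under the new law they have conditional mean one given $W$, since $\sigma$ averages to zero. They therefore define couplings, with values
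\[
\E\Big[\Lambda S_n\int_0^1f\dif u\Big]\pm\E[\kappa\sigma\chi_nS_n]=\pm\,n^{1/2}\,\E\bigg[\frac{\kappa\,\dot\pi(D)\,\chi_n^2}{\rho_\xi v_\xi^2}\bigg]+O(1).
\]
Here the first expectation is $O(1)$ because the leading term of $S_n$ is odd in $\sigma$. The function $\dot\pi$ has constant sign on $\mathcal{K}$. By the Riemann--Lebesgue lemma, the last expectation thus converges to a nonzero limit. The two values diverge in opposite directions, so any given real number lies between them for large $n$. Step 2 of the proof of Theorem \ref{thm:set}, applied to a mixture of the two couplings, gives the required structure. \qed

\subsection{Proof of Proposition \ref{prop:exception}}
Let $p$ be the standard normal density. Take $\varphi,\chi\in C_c^\infty(\R)$ with $\varphi\not\equiv0$ and $\chi=1$ on $I$. Define
\[
x(r,d):=\frac{\chi(d)\,\varphi(d-r)}{p(r)},\qquad v_1:=\frac{e^x-1}{x},\qquad v_2:=\frac{1-e^{-x}}{x},
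\]
with $v_1=v_2=1$ where $x=0$. The function $x$ is smooth with compact support. So the $v_i$ are smooth, positive, and equal to $1$ outside a compact set.

Let $\xi$ be uniform on $\{1,2\}$. Let $h(\cdot,a,\xi)$ be the integral curve of $v_\xi$ whose value at $r=0$ is the standard normal $a$-quantile. Assumption \ref{A:S} holds. So does Assumption \ref{A:R}, because $|s|\leq C(1+|Z|)$ and $D$ has all moments.

We have $v_1/v_2=e^x$ and $1/v_2-1/v_1=x$. On $\R\times I$, it follows that $\gamma_2-\gamma_1=\varphi(d-r)$ and $p\ln\lambda=\varphi(d-r)$, in the notation of \eqref{eq:cons}. Both sides of \eqref{eq:cons} then equal $-\varphi'(d-r)$, so the two classes have the same score on $\R\times I$. If $\dot\pi=0$ outside $I$, then $S$ is a function of $W$, and $\lo=\hi$. Yet $v_1\neq v_2$ wherever $d\in I$ and $\varphi(d-r)\neq0$. At every such point, a response curve of the first class crosses one of the second. \qed

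\end{document}
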